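# CAViaR Model Selection From Finite Windows: Non-Identification and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Keywords:** CAViaR model | fixed effects | model selection | partial identification | quantile regression

## ABSTRACT

Two-step methods for the conditional autoregressive value at risk (CAViaR) model replace the latent quantile lags by a regression on finitely many past observations. For conditional means, the Yule–Walker equations make a finite window sufficient. We show that quantiles have no such equations.

Consider a stationary CAViaR process with a scalar driver and a latent lag that does not cancel. Suppose it has compact support and a Lipschitz conditional density that is bounded above and below and depends summably on the past. Let $\sigma_k$ be the tail sum of its impulse response. Then every stable recursion within distance $c\sigma_k$, of whatever orders, is the exact conditional quantile of a mixing process with the same $k$-dimensional marginals. This radius is sharp on compact sets of stable models.

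We then study windows with an unobserved initial quantile, a known lag coefficient $\beta\in[1/2,1]$, and bounded nondegenerate filtered regressors. Under density bounds alone, the worst-case radius has exact order $\beta^k(\sum_{t\le k}\beta^t)^{-1/2}$. The case $\beta=1$ is fixed-effects quantile regression with predetermined regressors. There, pooling any number of windows gives no better rate than one window. If the densities are also Lipschitz, a new two-step estimator attains the rate $(Nk)^{-1/2}+k^{-1}$ from $N$ windows without stationarity or mixing, and this is minimax up to a factor $\log k$.

## 1 | Introduction

Engle and Manganelli (2004) introduced the CAViaR model as a way to describe tail risk without describing the rest of the conditional distribution. One conditional quantile follows an autoregression, and everything else is left free. The model is a standard benchmark in value at risk forecasting (Kuester, Mittnik, and Paolella 2006). It has been extended to several assets by White, Kim, and Manganelli (2015) and to expected shortfall by Patton, Ziegel, and Chen (2019).

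Because the quantile lags are latent, the estimation criterion is not convex. Xiao and Koenker (2009) avoided this difficulty by first approximating the quantile with a long regression on observed lags. Zernov, Zinde-Walsh, and Galbraith (2009) studied such truncated regressions. Cai, Fang, and Tian (2024) combined a finite-dimensional first step with the adaptive Lasso to select the model, and derived oracle properties treating that step as exact.

The analogy behind these methods is with conditional means, where the latent state can be eliminated exactly. A few autocovariances identify an ARMA or GARCH model with enough moments (Kristensen and Linton 2006). Differencing removes a latent initial level (Anderson and Hsiao 1981; Arellano and Bond 1991).

These papers do not settle whether the truncation error for quantiles is a defect of particular estimators or a lack of information. The closest results that we know concern panels. Rosen (2012) derived bounds for short quantile panels. Arellano and Bonhomme (2016) obtained identification by modelling the whole distribution. Bonhomme, Dano, and Graham (2023) showed that feedback can destroy identification in binary choice. For $N$ units observed over $k$ dates, Kato, Galvao, and Montes-Rojas (2012) proved asymptotic normality of fixed-effects quantile regression when $N^2(\log N)^3/k\to0$. Galvao, Gu, and Volgushev (2020) weakened this to $N/k\to0$ up to logarithms, and Galvao and Kato (2016) corrected the bias when $N$ and $k$ are comparable. These last three papers assume independence, or stationarity and mixing, within units.

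This article shows that the obstacle is a lack of information, and measures it.

- **Stationary series.** At every bounded stationary CAViaR process satisfying Assumptions A1–A4 below, with a latent lag that does not cancel, no finite-dimensional marginal identifies the coefficients, their support, or the orders. Theorem 1 gives the exact order of the identified set.
- **High persistence.** For one quantile lag with a known coefficient, under the bounds B1–B3, Theorem 2 gives the worst-case order uniformly up to the unit root.
- **Pooling.** At the unit root, Theorem 3 determines the minimax rate, exactly under density bounds and up to a logarithmic factor under Hölder smoothness. The estimator differences the regressors between dates on which the response nearly equals its fitted quantile.

Several tools are borrowed. The density weighting that arises when regressors are omitted appears in Angrist, Chernozhukov, and Fernández-Val (2006). Lemma 3 is a smooth relative of the splitting results for posterior quantiles in Benoît and Dubra (2011) and Yang and Zentefis (2024). The occupation-measure argument comes from Markov control (Hernández-Lerma and Lasserre 1996). Nearly indistinguishable mixing laws are familiar from binomial mixtures (Tian, Kong, and Valiant 2017), and we make them exactly indistinguishable by feedback. Recursively built predictable weights were used for debiasing by Deshpande et al. (2018).

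Section 2 presents the models, the estimator and the theorems. Section 3 works through two analytical examples, and Section 4 concludes. The proofs are in the appendices.

## 2 | Model Framework

### 2.1 | Model Setup

Fix $\tau\in(0,1)$. We use two sampling schemes.

**Stationary series.** Let $O_t=(Y_t,V_t)$ take values in a cube $\mathbb O$ with sides $[-1,1]$, where $V_t$ is a possibly empty vector of covariates. Let $\lambda$ be the uniform distribution on $\mathbb O$, and let $\mathcal F_t=\sigma(O_s:s<t)$. The driver is $X_t=x(O_t)\in[0,1]$, for example $|Y_t|$ or a rescaled covariate. A CAViaR$(p,q)$ model $\theta$ is the recursion

$$q_t=\alpha_0+\sum_{i=1}^p\alpha_iX_{t-i}+\sum_{j=1}^q\beta_jq_{t-j}.\tag{1}$$

It is *stable* if $1-\sum_j\beta_jz^j\ne0$ for $|z|\le1$. Its bounded solution is then

$$q_t(\theta)=\mu+\sum_{j\ge1}\psi_jX_{t-j}.$$

Define

$$\sigma_k=\sigma_k(\theta)=\sum_{j\ge k}|\psi_j|,\qquad D(\theta,\theta')=|\mu-\mu'|+\sum_{j\ge1}|\psi_j-\psi_j'|.$$

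The distance $D$ compares models of any orders, and $|q_t(\theta)-q_t(\theta')|\le D(\theta,\theta')$.

The model has a *genuine latent lag* if $\sigma_k>0$ for all $k$. This means that $1-\sum_j\beta_jz^j$ does not divide $\sum_i\alpha_iz^i$. In that case $\sigma_k^{1/k}\to\rho\in(0,1)$, where $1/\rho$ is the smallest modulus of an uncancelled root.

A *law of model* $\theta$ is a strictly stationary law $Q$ of $(O_t)$ with $Q(Y_t\le q_t(\theta)\mid\mathcal F_t)=\tau$. Write $Q_k$ for the law of $k$ consecutive observations. If $P$ is the true law, the set identified by windows of length $k$ is

$$\Theta_k=\{\theta'\text{ stable}:\ Q_k=P_k\text{ for some law }Q\text{ of model }\theta'\}.$$

**Short windows.** We observe $(X_t,Y_t)\in\mathbb R^p\times\mathbb R$ for $t=1,\dots,k$. The initial quantile $q_0=Z$ is unobserved, and $\beta$ is known. With the filtered regressors $R_t=X_t+\beta R_{t-1}$ and $R_0=0$,

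$$q_t=\alpha^\top X_t+\beta q_{t-1}=\beta^tZ+\alpha^\top R_t.\tag{2}$$

Here $\mathcal F_t=\sigma(Z,R_1,\dots,R_t,Y_1,\dots,Y_{t-1})$. When $\beta=1$, (2) is quantile regression on predetermined regressors $R_t$ with a fixed effect $Z$.

### 2.2 | Estimation Procedure

Suppose $\beta=1$ and that $N$ independent windows share the same $\alpha$. Put $J=\lfloor k/4\rfloor$ and $\ell=k^{-1/2}$. Only even dates are used, which allows $R_t$ to contain $Y_{t-1}$. Steps 1–3 are carried out in each window. The constant $K$ is the bound in B1–B3 below, and $A$ is a sufficiently large constant depending on $K$.

**Algorithm:**

1. Let $\mathbf x_j=(1,R_{2j}^\top)^\top$, $y_j=Y_{2j}$ and $\vartheta_0=0$. With $\Pi$ the projection onto the ball of radius $2K$, compute
$$\vartheta_j=\Pi\Big[\vartheta_{j-1}-\frac Aj\,\mathbf x_j\{I(y_j\le\mathbf x_j^\top\vartheta_{j-1})-\tau\}\Big].\tag{3}$$
Write $\vartheta_J=(\tilde Z,\tilde\alpha^\top)^\top$.

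2. For even $t$ with $2J<t\le4J$, put
$$\tilde q_t=\tilde Z+\tilde\alpha^\top R_t,\qquad I_t=I(Y_t\le\tilde q_t),\qquad L_t=\frac{I(|Y_t-\tilde q_t|\le\ell)}{2\ell}.$$
Call $t$ a *near miss* if $L_t>0$.

3. Let $R_t^-$ be the regressor at the last near miss before $t$, or zero if there is none. Put $W_t=R_t-R_t^-$ and $\Gamma=\sum_tL_tW_tR_t^\top$.

4. Indexing windows by $i$, set
$$\hat\alpha=\Big(\sum_i\Gamma_i\Big)^{-1}\sum_i\Big\{\Gamma_i\tilde\alpha_i-\sum_tW_{it}(I_{it}-\tau)\Big\},$$
with $\hat\alpha=0$ if the matrix is singular.

The sum $\sum_tL_tW_t$ measures the sensitivity of the estimating equation to the error in $\tilde Z$. This sum telescopes on every sample path, however the conditional density varies over time.

### 2.3 | Asymptotic Theory

#### 2.3.1 | Notations and Assumptions

Throughout, $K\ge1$ is fixed. The letters $c$ and $C$ denote positive constants that may change from line to line.

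**Assumptions for the stationary series:**

**A1.** $P$ is a law of a stable model $\theta$.

**A2.** The function $x$ is continuous, and $\lambda\circ x^{-1}\ge c_x\,\mathrm{Leb}$ on $[0,1]$ for some $c_x>0$.

**A3.** Given the past $\omega$, $O_t$ has a density $f(o\mid\omega)$ with respect to $\lambda$. It lies in $[1/K,K]$ and is $K$-Lipschitz in the coordinate $y$.

**A4.** $\sum_{i\ge0}v_i<\infty$, where $v_i$ is the supremum of $|\log f(o\mid\omega)-\log f(o\mid\omega')|$ over all $o$ and all pasts that agree in their last $i$ observations.

**Assumptions for short windows:**

**B1.** $P(Y_t\le q_t\mid\mathcal F_t)=\tau$, and $|Z|,\|\alpha\|,\|R_t\|\le K$.

**B2.** $\mathrm{Var}(R_t\mid\mathcal F_{t-1})\succeq K^{-1}I$ for $t\ge2$.

**B3.** Given $\mathcal F_t$, $Y_t-q_t$ has a density $h_t\le K$. It satisfies $h_t\ge1/K$ on $[-1/K,1/K]$ and $|h_t(u)-h_t(v)|\le K|u-v|^\gamma$, where $\gamma\in[0,1]$.

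Let $\mathcal M_k(\beta,\gamma)$ be the class of laws satisfying (2) and B1–B3. For this class we take $K$ larger than a constant $K_0(\tau,p)$, so that it contains the examples used in the lower bounds.

**Remark 1.** A3 is the compact-support form of the density conditions in Cai, Fang, and Tian (2024). A4 holds if $\log f$ is a Lipschitz function of finitely many stable filters of past drivers. B1–B3 impose neither stationarity nor mixing. For $\gamma=0$ the Hölder condition adds nothing to the density bounds.

Call a stationary law *$K'$-regular* if it is geometrically $\phi$-mixing and the conditional density of $Y_t$ on $[-1,1]$ lies in $[1/K',K']$ and is $K'$-Lipschitz.

#### 2.3.2 | Identified Sets

**Theorem 1.** *Suppose A1–A4 hold.*

1. *If $\theta$ has a genuine latent lag, there are $c>0$ and $K'<\infty$ with the following property. For every $k\ge1$ and every stable $\theta'$, of any orders, with $D(\theta,\theta')\le c\sigma_k$, there is a $K'$-regular law $Q$ of model $\theta'$ such that $Q_k=P_k$.*

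2. *Let $\mathcal K$ be a compact set of stable models of fixed orders. For all large $k$, every $\theta'\in\Theta_k\cap\mathcal K$ satisfies $D(\theta,\theta')\le7\sigma_k$.*

Thus, within a compact stable neighbourhood of $\theta$, some finite window identifies the quantile recursion if and only if it has no genuine latent lag. The constants $c$ and $K'$ do not depend on $k$ or $\theta'$. The mixing rate of $Q$ may depend on both.

**Corollary 1.** *Suppose A1–A4 hold and $\theta$ has a genuine latent lag.*

1. *(No Yule–Walker equations.) Let $D(\theta,\theta')\le c\sigma_k$. If a function of $k$ consecutive observations has mean zero under every $K'$-regular law of model $\theta'$, then it has mean zero under $P$.*

2. *(No selection.) For any orders at least as large as those of $\theta$, the set $\Theta_k$ contains a neighbourhood of $\theta$. For every $q'\ge0$, it also contains a model with exactly $q'$ uncancelled quantile lags. All these models have $K'$-regular laws with marginal $P_k$.*

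3. *(Number of lags.) Let $\theta$ be interior to $\mathcal K$. The least worst-case error of a rule that sees only $P_k$ satisfies*
$$\inf_{\bar\theta}\ \sup_{\theta'\in\Theta_k\cap\mathcal K}D(\bar\theta,\theta')\asymp\sigma_k.$$
*The shortest window that makes this error at most $T^{-1/2}$ has length $\{1+o(1)\}\log T/\{2\log(1/\rho)\}$.*

**Remark 2.** The corollary applies to every procedure whose probability limit is determined by a finite-dimensional marginal. This includes two-step regressions on a fixed list of lagged variables, however nonlinear, when their population problems have unique solutions.

There is no conflict with the theory of Cai, Fang, and Tian (2024). Under A2–A3, an exact first step based on finitely many lags forces $\sigma_k=0$ for some $k$. Estimators that run the recursion through the whole sample are also unaffected.

The constants in Theorem 1 depend on the persistence. The next result is uniform in it. Let $n_k=\sum_{t=1}^k\beta^t$. Let $\omega_k(\beta)$ be the supremum of $\|\alpha-\alpha'\|$ over pairs of laws in $\mathcal M_k(\beta,0)$ under which the observations have the same distribution.

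**Theorem 2.** *There are $c,C>0$, depending only on $(\tau,p,K)$, such that for all $k\ge2$ and $\beta\in[1/2,1]$,*

$$c\,\beta^kn_k^{-1/2}\le\omega_k(\beta)\le C\,\beta^kn_k^{-1/2}.$$

The quantity $\beta^kn_k^{-1/2}$ is the accuracy with which one window locates the latent quantile $q_k$ when $\alpha$ is known. In the worst case, the entire population of windows locates $\alpha$ no better.

#### 2.3.3 | Minimax Rates

**Theorem 3.** *Consider $N\ge1$ independent windows with laws in $\mathcal M_k(1,\gamma)$ and a common $\alpha$. There are $c,C,k_0$, depending only on $(\tau,p,K)$ and the chosen $A$, such that the following hold for $k\ge k_0$.*

1. *For every $x>0$, the estimator of Section 2.2 satisfies*
$$P\Big[\|\hat\alpha-\alpha\|>x\big\{(Nk)^{-1/2}+k^{-(1+\gamma)/2}\big\}\Big]\le\frac Cx+\frac C{\sqrt k}.$$

2. *Let $\delta_k=\{k(1+\gamma\log k)\}^{-(1+\gamma)/2}$. Two laws in $\mathcal M_k(1,\gamma)$, one with $\alpha=0$ and one with $\|\alpha\|\ge c\delta_k$, give the observations exactly the same distribution. Moreover, every estimator $\bar\alpha$ satisfies*
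$$\sup_{\mathcal M_k(1,\gamma)}P\Big[\|\bar\alpha-\alpha\|\ge c\big\{(Nk)^{-1/2}+\delta_k\big\}\Big]\ge\frac14.$$

**Remark 3.** For $\gamma=0$, the minimax rate is $k^{-1/2}$ for every $N$. For $\gamma=1$, the rate $(Nk)^{-1/2}$ is attained when $N=O(k)$ and is unattainable when $N/(k\log^2k)\to\infty$. The estimator does not need to know $\gamma$.

The lower bound uses conditional densities that respond to the whole past. It therefore does not contradict bias corrections derived under uniform mixing conditions.

## 3 | Examples

**Example 1.** Take the symmetric absolute value model

$$q_t=\alpha_0+\alpha_1|Y_{t-1}|+\beta_1q_{t-1},$$

with $\alpha_1\ne0$, $0<\beta_1<1$ and $|\alpha_0|+|\alpha_1|<1-\beta_1$. Let $Y_t$ have conditional density proportional to $\exp\{a(q_t)y\}$ on $[-1,1]$, where $a(q)$ is chosen to make $q$ the $\tau$th quantile.

The function $a$ is Lipschitz on the range of $q_t$. A stationary law exists because the kernel is continuous on a compact space. Hence A1–A4 hold, with $\sigma_k=|\alpha_1|\beta_1^{k-1}/(1-\beta_1)$.

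Cai, Fang, and Tian (2024) use $10\log_{10}T$ first-step lags in their simulations. For such a window, the error in Corollary 1(3) has order $T^{10\log_{10}\beta_1}$. This is $O(T^{-1/2})$ exactly when $\beta_1\le10^{-1/20}\approx0.891$. At $\beta_1=0.95$ it is about $T^{-0.22}$. This is a worst-case statement, and the least favourable law changes with the window.

**Example 2.** Take the dynamic panel model $q_t=Z+\alpha Y_{t-1}$, with bounded responses and B3. A bounded density forces a positive conditional variance, so B2 holds after enlarging $K$, and Theorem 3(1) applies.

The construction in Lemma 4 also allows this regressor, as noted at the end of its proof. Thus $\alpha=0$ cannot always be distinguished from an $\alpha$ of order $\delta_k$, however many units are observed. No counterpart of the Anderson–Hsiao or Arellano–Bond estimator is consistent for fixed $k$ under the conditional quantile restriction alone.

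## 4 | Conclusion

Under A1–A4, a genuine latent quantile lag cannot be eliminated by any finite window, and the resulting ambiguity has the order of the omitted impulse response. Under B1–B3, the worst-case ambiguity decays only polynomially at the unit root. There, differencing between near misses attains the best rate, up to a logarithmic factor when the densities are smooth.

Theorem 1 is limited to bounded observations and a scalar driver. The upper bounds in Theorems 2 and 3 take $\beta$ as known. The logarithmic gap for $\gamma>0$ and the limiting distribution of $\hat\alpha$ are left open.

## Appendix A

## Mathematical Proofs

### A: Proofs of Main Theorems

**Proof of Theorem 1.** We need three lemmas, which are proved in Appendix B.

**Lemma 1.** *Let $\theta$ be stable.*

*(i) For every $\epsilon>0$ there is $m(\epsilon)\ge1$ with $\sigma_{n+m(\epsilon)}\le\epsilon\sigma_n$ for all $n\ge1$.*

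*(ii) If the latent lag is genuine, then $\inf_n\sigma_{n+1}/\sigma_n>0$.*

*(iii) There are $\epsilon_k\to0$ with $\sum_{j\ge k}|\psi_j-\psi_j'|\le\epsilon_kD(\theta,\theta')$ for all $\theta'\in\mathcal K$.*

**Lemma 2.** *Under A3–A4, for every $m$ there is $c_m>0$ such that, for all $n\ge0$, the conditional law of $(O_{1-m},\dots,O_0)$ given $(O_1,\dots,O_n)$ is at least $c_m\lambda^m$.*

**Lemma 3.** *For each $\Lambda\ge1$ there is $c_0=c_0(\Lambda,\tau)>0$ with the following property. Let $d$ be a random variable with $|d|\le c_0$, whose positive and negative parts have positive means with ratio in $[1/\Lambda,\Lambda]$. Then there is a function $r(u,d)\in[c_0,1/c_0]$, which is $c_0^{-1}$-Lipschitz in $u\in[0,1]$, such that*

$$\int_0^1r(u,d)\,du=1,\qquad\int_0^{\tau+d}r(u,d)\,du=\tau,\qquad E\,r(u,d)=1\ \text{ for all }u.$$

*It depends measurably on the law of $d$.*

Part 1 is proved in four steps.

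*Step 1: the window quantile lies well inside the range of the latent quantile.*

Fix $s<t$, and put $n=t-s$ and $H=(O_{s+1},\dots,O_{t-1})$. Let $\tilde X_{t-j}$ equal $X_{t-j}$ if $\psi_j\ge0$, and $1-X_{t-j}$ otherwise. Then

$$q_t(\theta)=\underline q+\sigma_nU,\qquad U=\sigma_n^{-1}\sum_{j\ge n}|\psi_j|\tilde X_{t-j}\in[0,1],$$

where $\underline q$ is a function of $H$.

Let $E^-(\epsilon)$ be the event that $\tilde X_{t-j}\le\epsilon$ for $n\le j<n+m(\epsilon)$. Let $E^+(\epsilon)$ be the event that these variables are all at least $1-\epsilon$. By Lemma 1(i),

$$U\le2\epsilon\ \text{ on }E^-(\epsilon),\qquad U\ge1-2\epsilon\ \text{ on }E^+(\epsilon).$$

Both events depend only on $O_{s-m(\epsilon)+1},\dots,O_s$. By A2, their uniform measure is at least $(c_x\epsilon)^{m(\epsilon)}$.

Under $P$, let $\bar f$ be the density of $O_t$ given $H$, and $\bar F$ the distribution function of $Y_t$ given $H$. Write the $\tau$th quantile of $\bar F$ as $\hat q=\underline q+\sigma_n\hat u$. By A1 and A3,

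$$P(Y_t\le\hat q\mid\mathcal F_t)-\tau=h\,\sigma_n(\hat u-U)$$

for a random $h\in[1/(2K),K/2]$. The left side has mean zero given $H$, so

$$\hat u=\frac{E(hU\mid H)}{E(h\mid H)}.$$

Hence $\hat u\ge P\{E^+(1/4)\mid H\}/(2K^2)$, and symmetrically for $1-\hat u$. Lemma 2 gives a constant $b>0$, independent of $n$, with

$$4b\le\hat u\le1-4b.$$

Fix $m=m(b)$ and $E^\pm=E^\pm(b)$. Suppose that

$$D(\theta,\theta')\le b\,\sigma_{k+m}.\tag{4}$$

For $n\le k+m$ it follows that

$$|q_t(\theta')-\hat q|\le2\sigma_n,\qquad\pm\{q_t(\theta')-\hat q\}\ge b\sigma_n\ \text{ on }E^\pm.$$

The density bounds keep $\hat q$ away from $\pm1$. So for large $k$ and $k<n\le k+m$, the variable $d_t=\bar F(q_t(\theta'))-\tau$ satisfies

$$|d_t|\le K\sigma_n,\qquad\pm d_t\ge\frac{b\sigma_n}{2K}\ \text{ on }E^\pm.\tag{5}$$

Given $H$, these inequalities hold for every value of the earlier past.

*Step 2: a nonstationary process with the required windows.*

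We construct a law $Q^\circ$. Let $(O_t)_{t\le0}$ have law $P$. Divide the positive dates into blocks $\{jm+1,\dots,(j+1)m\}$, $j\ge0$. In block $j$ use $s=jm-k$, so that $k<n\le k+m$. Define constants, independent of $k$, by

$$a_1=c_m,\qquad\Lambda_i=\frac{2K^2}{a_ib(c_xb)^m},\qquad a_{i+1}=c_0(\Lambda_i,\tau)\,a_i\qquad(1\le i\le m).$$

Take $k\ge k_0$, where $k_0$ is large enough for (5) and for $K\sigma_{k_0}\le\min_ic_0(\Lambda_i,\tau)$.

We maintain two properties at the $i$th date $t$ of each block.

(a) $H$ has the same law under $Q^\circ$ as under $P$.

(b) Under $Q^\circ$, the conditional law of $(O_{s-m+1},\dots,O_s)$ given $H$ is at least $a_i\lambda^m$.

By (b) and (5), the $Q^\circ$-law of $d_t$ given $H$ satisfies the hypotheses of Lemma 3 with $\Lambda_i$. Draw $O_t$, given the entire past, from the density

$$\bar f(o)\,r(\bar F(y),d_t).\tag{6}$$

Under $\bar f$, the variable $\bar F(Y_t)$ is uniform. The first two identities of Lemma 3 therefore show that (6) is a density whose $\tau$th quantile in $y$ is $q_t(\theta')$. The third shows that $O_t$ has density $\bar f$ given $H$, which preserves (a).

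By Bayes' rule, observing $O_t$ multiplies the conditional law of the past by $r\ge c_0(\Lambda_i,\tau)$. This preserves (b) within the block.

At the end of block $j$, the vector $(O_{jm-k+1},\dots,O_{(j+1)m})$ has its $P$-law. It consists of the next block's initial $H$ and the $m$ observations preceding it. Lemma 2 thus restores (b) with $a_1$. The same lemma starts the induction.

Under $Q^\circ$, every $k$ consecutive observations now have law $P_k$. The densities (6) are bounded above and below and Lipschitz in $y$, with constants independent of $t$, $k$ and $\theta'$.

*Step 3: stationarity.*

Let $\theta'$ have orders $(p',q')$, and put $l=\max(p',q',1)$. Let $z_t$ be the bounded solution of $z_t=X_t+\sum_j\beta_j'z_{t-j}$, so that $q_t(\theta')=\mu'+\sum_i\alpha_i'z_{t-i}$. The state

$$S_t=(z_{t-k-l+1},\dots,z_{t-k};\ O_{t-k+1},\dots,O_t)$$

ranges over a compact set. There are continuous maps with $S_t=\Phi(S_{t-1},O_t)$ and $q_t(\theta')=\mathsf q(S_{t-1})$.

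Let $\nu$ be a weak limit point of

$$\frac1T\sum_{t=1}^T\mathrm{Law}_{Q^\circ}(S_{t-1},O_t),$$

and let $\nu_S$ be its first marginal. Then $\Phi$ maps $\nu$ to $\nu_S$, and the last $k$ coordinates of the state have law $P_k$.

The following relations hold for the averages and pass to the limit. Here $a\ge0$ is continuous and $\varphi\in C_c^1(-1,1)$:

$$C^{-1}\nu_S\otimes\lambda\le\nu\le C\,\nu_S\otimes\lambda,$$

$$\Big|\int a(S)\varphi'(y)\,d\nu\Big|\le C\int a\,d\nu_S\int|\varphi(y)|\,dy,$$

$$\int a(S)\{I(y\le\mathsf q(S))-\tau\}\,d\nu=0.$$

For the third relation, the discontinuity set of the integrand is $\nu$-null by the first.

Disintegrate $\nu$, using a countable dense set of functions $\varphi$. For $\nu_S$-almost every state, the kernel $\nu(do\mid S)$ has the density bounds, a Lipschitz density for $y$, and $\tau$th quantile $\mathsf q(S)$. On the exceptional null set, use the kernel $\lambda$.

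This kernel and $\Phi$ define a Markov chain with invariant law $\nu_S$. Let $Q$ be its two-sided stationary version. By stability, the bounded $z$-coordinates are functions of past observations, so $S_{t-1}$ is $\mathcal F_t$-measurable. Thus $Q$ is a law of model $\theta'$ with $Q_k=P_k$.

*Step 4: mixing.*

From any state, the law of the next $M+k$ observations is at least $C^{-M-k}\lambda^{M+k}$. The vector $(z_{M-l+1},\dots,z_M)$ is the sum of three terms:

- a fixed invertible linear function of $X_{M-l+1},\dots,X_M$;
- a contribution of $X_1,\dots,X_{M-l}$;
- a contribution of the initial state.

The third term tends to zero uniformly as $M\to\infty$. The second is at most a constant times $\delta$ in norm if those inputs lie in $[0,\delta]$, an event of positive measure.

Choose $\delta$ small and $M$ large. By A2, the law of this vector then dominates a positive multiple of Lebesgue measure on one fixed ball, for all initial states. Under $\lambda^{M+k}$, the last $k$ observations are independent of it.

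The $(M+k)$-step kernel therefore has a common nonzero minorant. This is Doeblin's condition, which implies uniform geometric convergence in total variation (Meyn and Tweedie 2009, Theorem 16.0.2). Hence $Q$ is geometrically $\phi$-mixing.

For $k<k_0$, use the construction for $k_0$. By Lemma 1(ii), $\sigma_{\max(k,k_0)+m}\ge c\sigma_k$, so (4) gives part 1.

*Part 2.* Let $\theta'\in\Theta_k\cap\mathcal K$ and $H=(O_{t-k+1},\dots,O_{t-1})$. Given $H$, the variable $q_t(\theta')$ lies in an interval of length $\sigma_k(\theta')$ that contains $\mu'+\sum_{j<k}\psi_j'X_{t-j}$.

The function $\bar F$ is the same under both laws. It is at most $\tau$ at the left end of this interval and at least $\tau$ at the right end. So its unique quantile $\hat q$ lies in the interval. The same holds for $\theta$.

The drivers in $H$ have full support. Hence, for all $x_j\in[0,1]$,

$$\Big|\mu-\mu'+\sum_{j<k}(\psi_j-\psi_j')x_j\Big|\le\sigma_k+\sigma_k(\theta').$$

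Taking the value at zero and the oscillation of the affine function gives

$$|\mu-\mu'|+\sum_{j<k}|\psi_j-\psi_j'|\le3\{\sigma_k+\sigma_k(\theta')\}.$$

Write $D=D(\theta,\theta')$. Lemma 1(iii) gives $\sigma_k(\theta')\le\sigma_k+\epsilon_kD$, and so $D\le6\sigma_k+4\epsilon_kD$. This proves part 2 once $\epsilon_k\le1/28$. □

**Proof of Corollary 1.** Part 1 follows from $Q_k=P_k$.

For part 2, $D$ is continuous in the coefficients of a stable model, which gives the neighbourhood. To obtain $q'$ quantile lags, truncate $\sum_j\psi_jz^j$ at a distant lag and add $\epsilon z(1-z/2)^{-q'}$ with $\epsilon$ small.

For part 3, Theorem 1(2) gives the upper bound. The two models obtained by replacing $\mu$ with $\mu\pm c\sigma_k$ give the lower bound. The window length follows from $\sigma_k^{1/k}\to\rho$. □

**Proof of Theorem 2.** We use two further lemmas.

**Lemma 4.** *There is an absolute constant $C_1$ with the following property. Let $\beta\in(0,1]$, $n\ge n_k$ and $C_1\le u\le n/16$. Put*

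$$g=(nu)^{-1/2},\qquad\epsilon=(g\beta^k)^\gamma/20.$$

*If $C_1\sqrt u\,e^{-u}\le\epsilon$, then $\mathcal M_k(\beta,\gamma)$ contains two laws with the same distribution of observations, one with $\alpha=0$ and one with $\|\alpha\|=\epsilon g\beta^k$.*

**Lemma 5.** *Let $(\mathbf x_j,y_j)$ be adapted to a filtration $(\mathcal A_j)$, and let $\vartheta$ be $\mathcal A_0$-measurable with $\|\vartheta\|\le2K$. Suppose $\|\mathbf x_j\|\le2K$ and $E(\mathbf x_j\mathbf x_j^\top\mid\mathcal A_{j-1})\succeq c_1I$. Suppose that, given $\mathcal A_{j-1}$ and $\mathbf x_j$, the error $y_j-\mathbf x_j^\top\vartheta$ has $\tau$th quantile zero and a density at least $1/K$ on $[-1/K,1/K]$. Then, for $A$ large enough depending on $(c_1,K)$, recursion (3) satisfies*

$$E\|\vartheta_j-\vartheta\|^2\le C/(j+1).$$

For the lower bound, apply Lemma 4 with $\gamma=0$, a large absolute constant $u$, and $n=n_k+16u$. Since $n_k\ge1/2$, we have $n\le Cn_k$.

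For the upper bound, consider one law in the class. Put $j_*=\min\{k-2,\lfloor1/(1-\beta)\rfloor\}$, with $j_*=k-2$ if $\beta=1$. Then $\beta^j\ge1/4$ for $j\le j_*$, and $n_k\le2(j_*+1)$.

Apply Lemma 5 with $\mathbf x_j=\beta^j$, $y_j=Y_j-\alpha^\top R_j$ and $\mathcal A_j=\mathcal F_{j+1}$. It gives a function $\tilde Z$ of the first $k-2$ observations with $E(\tilde Z-Z)^2\le C/n_k$.

Let $H$ contain all the observations except $Y_k$, and let $\hat q$ be the smallest $\tau$th quantile of $Y_k$ given $H$. It lies in the bounded range of $q_k$. As in Step 1, B3 gives

$$\hat q=\frac{E(hq_k\mid H)}{E(h\mid H)}$$

with $c\le h\le K$. By Jensen's inequality,

$$E(\hat q-\alpha^\top R_k-\beta^k\tilde Z)^2\le C\beta^{2k}/n_k.$$

This inequality involves only observables. For an observationally equivalent law it holds with $\alpha'$, a statistic $\tilde Z'$, and the same $\hat q$. Both $\tilde Z$ and $\tilde Z'$ are $\mathcal F_{k-1}$-measurable. By B2,

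$$K^{-1}\|\alpha-\alpha'\|^2\le E\{(\alpha-\alpha')^\top R_k+\beta^k(\tilde Z-\tilde Z')\}^2\le C\beta^{2k}/n_k.\qquad□$$

**Proof of Theorem 3.** *Part 1.* B1–B2 imply the design condition of Lemma 5 with $\mathcal A_j=\mathcal F_{2j+1}$. The pilot error $e=\|(Z-\tilde Z,\alpha-\tilde\alpha)\|$ therefore satisfies $Ee^2\le C/k$.

Put $e_t=q_t-\tilde q_t$, so that $|e_t|\le2Ke$. When $\sum_i\Gamma_i$ is invertible,

$$\Big(\sum_i\Gamma_i\Big)(\alpha-\hat\alpha)=\sum_i\sum_tW_{it}(I_{it}-\tau+L_{it}e_{it})-\sum_i(Z_i-\tilde Z_i)\sum_tL_{it}W_{it}.\tag{7}$$

The inner sum in the last term telescopes and has norm at most $K/(2\ell)$. The expected norm of that term is thus at most $CN$.

By B3,

$$E(I_t-\tau\mid\mathcal F_t)=-h_t(0)e_t+O(|e_t|^{1+\gamma}),$$

$$E(L_t\mid\mathcal F_t)=h_t(0)+O(|e_t|^\gamma+\ell^\gamma).$$

Each summand in the first term of (7) therefore has a conditional mean whose expected norm is at most $Ck^{-(1+\gamma)/2}$. Its second moment is at most $C(1+Ee^2/\ell)\le C$. The centred summands are orthogonal. Hence the right side of (7) has expected norm at most

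$$C\{\sqrt{Nk}+Nk\cdot k^{-(1+\gamma)/2}\}.\tag{8}$$

It remains to bound the matrix from below. We have

$$W_tR_t^\top+R_tW_t^\top=W_tW_t^\top+R_tR_t^\top-R_t^-(R_t^-)^\top.$$

Over the near misses, the last two terms telescope to a positive semidefinite matrix. So

$$\Gamma+\Gamma^\top\succeq\sum_tL_tW_tW_t^\top.$$

Call a window good if $2Ke+\ell\le1/K$. By Markov's inequality, at least half the windows are good with probability at least $1-C/k$.

In a good window, $E(L_t\mid\mathcal F_t)\ge1/K$. Also $R_t^-$ is $\mathcal F_{t-1}$-measurable, because only even dates are used. Thus B2 gives

$$E(L_tW_tW_t^\top\mid\mathcal F_{t-1})\succeq K^{-2}I.$$

The sum over all $i$ and $t$ of the corresponding martingale differences has second moment at most $CNk/\ell$. By Chebyshev's inequality,

$$\sum_i(\Gamma_i+\Gamma_i^\top)\succeq cNk\,I$$

with probability at least $1-Ck^{-1/2}$. On this event, $\|(\sum_i\Gamma_i)^{-1}\|\le C/(Nk)$. Combining this with (7), (8) and Markov's inequality proves part 1.

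*Part 2.* Apply Lemma 4 with $\beta=1$, $n=k$ and $u=M(1+\gamma\log k)$. Its last condition follows from $20C_1ue^{-u}\le k^{-\gamma/2}$, which holds for a large absolute constant $M$. Also $u\le k/16$ for large $k$.

The two slopes differ by $(ku)^{-(1+\gamma)/2}/20\ge c\delta_k$. Under one of the two laws, any estimator errs by at least half this distance with probability at least $1/2$.

For the other term, take $Z=0$, regressors with independent random signs as coordinates, and independent unit-variance normal errors with $\tau$th quantile zero. Slopes at distance $(Nk)^{-1/2}$ give Kullback–Leibler divergence $1/2$, hence total variation distance at most $1/2$. Under one of them, any estimator errs by at least half this distance with probability at least $1/4$. Taking the larger of the two bounds completes the proof. □

## Appendix B

### Proofs of Lemmas

**Proof of Lemma 1.** Let $l=\max(p,q,1)$ and $\mathbf v_n=(\psi_n,\dots,\psi_{n+l-1})^\top$. Then $\mathbf v_{n+1}=B\mathbf v_n$ for a companion matrix $B$ with spectral radius below one. Hence

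$$\|\mathbf v_n\|_1\le\sigma_n\le C\|\mathbf v_n\|_1,\qquad\sigma_{n+m}\le C\|B^m\|\sigma_n.$$

This proves (i).

For $n>l$, the vector $\mathbf v_n$ lies in the range of $B^l$, on which $B$ is invertible. So $\|\mathbf v_{n+1}\|_1\ge c\|\mathbf v_n\|_1$. The finitely many remaining ratios are positive, which proves (ii).

Finally, $\psi-\psi'$ is the impulse response of a stable model of bounded order, whose denominator is the product of the two denominators. As $\theta'$ varies in $\mathcal K$, its companion matrix ranges over a compact set of matrices with spectral radius below one. Their powers decay geometrically and uniformly. The displayed inequality with $n=1$ gives (iii). □

**Proof of Lemma 2.** Put $v=\sum_iv_i$. The conditional densities of $(O_1,\dots,O_n)$ given any two pasts have ratio at most $e^v$. By Bayes' rule, the conditional law of the past is at least $e^{-v}$ times its unconditional law. By A3, $m$ consecutive observations have density at least $K^{-m}$. Take $c_m=e^{-v}K^{-m}$. □

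**Proof of Lemma 3.** Let $w(d)$ be proportional to $1/Ed_+$ for $d>0$ and to $1/Ed_-$ for $d\le0$, normalized so that $Ew=1$. Then $E(wd)=0$ and $w\in[1/\Lambda,\Lambda]$.

For a small $d_1=d_1(\Lambda,\tau)$, choose Lipschitz functions $\kappa$ and $\chi$ on $[0,1]$ as follows. On $[\tau-d_1,\tau+d_1]$, let $\kappa=1$ and $\chi=0$. Require also

$$-\frac1{2\Lambda}\le\kappa\le1,\qquad\int_0^\tau\kappa=\int_\tau^1\kappa=0,\qquad\int_0^\tau\chi=1=-\int_\tau^1\chi.$$

Set

$$r(u,d)=1+\{w(d)-1\}\kappa(u)-w(d)\,d\,\chi(u).$$

The first and third identities are immediate. For $|d|\le d_1$,

$$\int_0^{\tau+d}r(u,d)\,du=\tau+d+(w-1)d-wd=\tau.$$

Also $1+(w-1)\kappa\ge1/(2\Lambda)$. The last term of $r$ is at most $1/(4\Lambda)$ in absolute value when $|d|$ is small. A sufficiently small $c_0$ now gives all the bounds. The construction is explicit in $Ed_+$, $Ed_-$ and $P(d>0)$, so it is measurable. □

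**Proof of Lemma 4.** In Steps 1 and 2, all constants are absolute. Define the interlacing lattices

$$\Lambda_0=2g\mathbb Z\cap[-1,1],\qquad\Lambda_1=(2\mathbb Z+1)g\cap[-1,1].$$

Let $\xi_1,\xi_2,\dots$ be any sequence in $\{-1,0,1\}$. Given numbers $\eta_1,\dots,\eta_{t-1}$, put

$$\phi_v(z)=e^{-nz^2}\prod_{s<t}\Big\{1+\tfrac12\xi_s\beta^s(z+v\eta_s)\Big\},\qquad0\le v\le1.$$

Let $m_a(v)$ be the mean of the law on $\Lambda_a$ with weights $\phi_v$. Define recursively

$$\eta_t=m_0(0)-m_1(1).\tag{9}$$

We first show by induction that $|\eta_t|\le\epsilon g$ for every sequence $\xi$ and every $t\le k$.

*Step 1: changing the lattice has a small effect.*

By the induction hypothesis, $|\eta_s|\le1/2$ for $s<t$. Since $\sum_s\beta^s\le n$, we have $-6n\le(\log\phi_v)''\le-2n$ on $[-1,1]$. The first-order condition puts the maximizer $z_v$ in $[-1/3,1/3]$. Therefore

$$e^{-3n(z-z_v)^2}\le\frac{\phi_v(z)}{\phi_v(z_v)}\le e^{-n(z-z_v)^2}\qquad(|z|\le1).\tag{10}$$

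Write $\bar\phi=\phi_0(z_0)$, so that $\bar\phi\ge\phi_0(0)=1$. The function $\phi_0$ is entire. For $|y|\le y_0=\sqrt{u/n}\le1/4$, bounding its factors one at a time gives

$$|\phi_0(x+iy)|\le\begin{cases}\phi_0(x)\,e^{2u},&|x|\le1,\\ e^{-nx^2/4},&|x|\ge1.\end{cases}$$

We use Theorem 5.1 of Trefethen and Weideman (2014). Suppose $F$ is analytic in $|\mathrm{Im}\,z|<y_0$, tends to zero uniformly at infinity there, and satisfies $\int|F(x+iy)|\,dx\le M$ for $|y|<y_0$. Then the trapezoidal sum with step $\delta$ differs from $\int F$ by at most $2M/(e^{2\pi y_0/\delta}-1)$.

Apply this to $F(z)=(z-z_0)^j\phi_0(z)$, $j=0,1$, and to its translate by $g$, with $\delta=2g$. Here $2\pi y_0/\delta=\pi u$, and

$$M\le C\bar\phi\,n^{-(j+1)/2}(1+\sqrt u)e^{2u}.$$

Lattice points outside $[-1,1]$ contribute at most $Ce^{-n/4}\le Cn^{-1}e^{-u}$. Thus the sums

$$S_j^a=2g\sum_{z\in\Lambda_a}(z-z_0)^j\phi_0(z)$$

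satisfy

$$|S_j^0-S_j^1|\le C\bar\phi\,n^{-(j+1)/2}e^{-u}.$$

Since $2g\le n^{-1/2}$, (10) gives $S_0^a\ge c\bar\phi n^{-1/2}$ and $|S_1^a|\le C\bar\phi/n$. As $m_a(0)=z_0+S_1^a/S_0^a$, it follows that

$$|m_0(0)-m_1(0)|\le Cn^{-1/2}e^{-u}.\tag{11}$$

*Step 2: the corrections stay small.*

By (10), the law on $\Lambda_1$ with weights $\phi_v$ has variance at most $C/n$. The derivative of $m_1(v)$ is the covariance of $z$ with $\partial_v\log\phi_v(z)$. This last function is Lipschitz on $[-1,1]$ with constant at most $4\sum_{s<t}\beta^{2s}|\eta_s|$.

The covariance of $z$ with a Lipschitz function is bounded by its Lipschitz constant times the variance. Together with (9) and (11), this gives

$$|\eta_t|\le Cn^{-1/2}e^{-u}+\frac Cn\sum_{s<t}\beta^{2s}|\eta_s|.$$

Since $\sum_s\beta^{2s}\le n$, the discrete Gronwall inequality yields

$$|\eta_t|\le C'n^{-1/2}e^{-u}=C'g\sqrt u\,e^{-u}.$$

This is at most $\epsilon g$ if $C_1\ge C'$, which closes the induction.

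*Step 3: the two laws.*

Under both laws, let the coordinates of the $R_t$ be independent random signs. Under law $a\in\{0,1\}$, draw $Z$ from $\Lambda_a$ with weights $e^{-nz^2}$. Put

$$\Delta_t=\epsilon g\beta^kR_{t,1},\qquad q_t=\beta^tZ+a\Delta_t.$$

We generate auxiliary labels $\xi_t$ along with $Y_t$, and compute $\eta_t$ from the past labels by (9). Write $g_t=g\beta^t$, and let $c_t$ be the largest multiple of $2g_t$ not exceeding 2. On $[-2,2]$ define

$$G_t(y)=y+A_t\sin^2\Big(\frac{\pi y}{2g_t}\Big)I(|y|\le c_t),\qquad A_t=\frac{\beta^t\eta_t-\Delta_t}{\cos^2\{\pi\Delta_t/(2g_t)\}}.$$

This is the same function of $R_t$ and the past labels under both laws. Because the lattices interlace,

$$G_t(q_t)=\beta^t(Z+a\eta_t)\quad\text{under law }a.\tag{12}$$

We have $|A_t|\le2.02\,\epsilon g_t$. Hence $|G_t'-1|\le1/5$ and $|G_t'(y)-G_t'(y')|\le|y-y'|^\gamma$. Also $G_t(\pm2)=\pm2$ and $G_t'(\pm2)=1$.

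Let $h_0=\min(\tau,1-\tau)/5$. Generate $(\xi_t,Y_t)$ as follows.

- With probability $h_0\{2\pm G_t(q_t)\}$, set $\xi_t=\pm1$ and draw $\pm Y_t$ from the triangular density on $[2,4]$.
- With the remaining probability $1-4h_0$, set $\xi_t=0$. The subdensity of $Y_t$ on this event is $h_0G_t'$ on $[-2,2]$. Outside this interval it decreases linearly to zero, with mass $\tau-4h_0$ on the left and $1-\tau-4h_0$ on the right.

The conditional distribution function of $Y_t$ on $[-2,2]$ is

$$\tau+h_0\{G_t(y)-G_t(q_t)\}.$$

So $q_t$ is its $\tau$th quantile, and B1–B3 hold for $K\ge K_0$. These properties survive averaging over the unobserved labels, since $q_t$ is $\mathcal F_t$-measurable.

Given the labels and regressors, the responses have the same law under both constructions, and this law does not involve $Z$. By (12), the posterior of $Z$ before date $t$ has weights $\phi_0$ on $\Lambda_0$ under law 0, and $\phi_1$ on $\Lambda_1$ under law 1. The predictive probabilities of $\xi_t=\pm1$ are therefore

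$$h_0\{2\pm\beta^tm_0(0)\}\qquad\text{and}\qquad h_0\big[2\pm\beta^t\{m_1(1)+\eta_t\}\big].$$

They are equal by (9). By induction on $t$, the sequence $(R_t,\xi_t,Y_t)_{t\le k}$ has exactly the same distribution under both laws.

The equality of the two distributions used only two properties of the design: $R_t$ is generated from the observed past in the same way under both laws, and $|\Delta_t|\le\epsilon g\beta^k$. The responses are bounded by a constant depending on $\tau$. The construction therefore also applies to $R_t=Y_{t-1}$, after dividing the slope by that constant. □
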